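# Exact Step-Size Conditions for Projection Gradient Methods for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projection gradient methods of Wang, Hu, Yu and Zhuang for consistent multiple-sets split feasibility problems in Hilbert spaces. Their weak convergence theorems require the step-size parameters $\rho_n$ to lie in a compact subinterval of $]0,4[$. For any intermittent choice of weights, we determine exactly which nonnegative sequences $\{\rho_n\}$ make the method with exact projections converge weakly to a solution of every consistent problem. The criterion consists of $\sum\rho_n=\infty$, $\sum(\rho_n-4)^+<\infty$, and a window condition on the steps that precede those with $\rho_n$ near $4$. The window condition is the same for all intermittent weights on two or more sets, and is strictly weaker for one set. For the relaxed method, with subdifferentials bounded on bounded sets, the two series conditions and a strictly stronger window condition are necessary. They are sufficient for simultaneous weights and, more generally, when every set is used regularly at steps with $\rho_n$ bounded away from $4$. In particular, for intermittent weights and $\limsup\rho_n<4$, the exact condition for both methods is $\sum\rho_n=\infty$. The classical condition $\sum\rho_n(4-\rho_n)=\infty$ is not sufficient.

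**Keywords** Multiple-sets split feasibility problem · Projection gradient methods · Polyak step size · Weak convergence

**Mathematics Subject Classification** 90C25 · 90C30 · 47J25

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set that a given linear operator maps into a second closed convex set. Its standard solver is Byrne's CQ algorithm [2], whose step size depends on the norm of the operator. López et al. [3] removed this dependence by using a step of Polyak type [4], namely $\rho_np(x_n)/\|\nabla p(x_n)\|^2$, where $p$ is a proximity function. They assumed that $\rho_n$ stays away from $0$ and $4$.

In the multiple-sets split feasibility problem (MSSFP) [5, 6], each of the two sets is a finite intersection. Wen et al. [7] used the above step in cyclic and simultaneous methods. Wang, Hu, Yu and Zhuang [8] placed these methods in one family. They proved weak convergence under intermittent control, both for exact projections and for projections onto approximating halfspaces in the manner of Yang [9]. Their theorems keep $\rho_n$ in a compact subinterval of $]0,4[$, and the operator extensions surveyed in [10] impose the corresponding restriction.

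Weaker conditions are known in neighbouring settings. A divergent series condition, which here would read $\sum\rho_n(4-\rho_n)=\infty$, suffices for the Krasnosel'skiĭ–Mann iteration of a nonexpansive map [11, Theorem 5.15]. Conditions of this kind are also available for projection methods in finite dimensions [12, 13], and one is exact for an extended Douglas–Rachford method [14]. These results rely on nonexpansiveness or compactness, and neither is available for the Polyak step in Hilbert space. Random relaxations beyond the usual range are treated in [15], where convergence holds almost surely for each fixed problem.

This paper replaces the step-size hypothesis of [8, Theorem 3.1] by a necessary and sufficient one. For fixed intermittent weights, Theorem 3.1 describes all sequences $\{\rho_n\}\subset[0,\infty[$ for which the method solves every consistent problem. The parameters may vanish, may equal $4$ at every second step, and may exceed $4$ by a summable amount. The main case is that of several sets. There, repeated projections can carry the iterate a long way while the gradient steps are negligible, and the criterion has to account for this motion. Theorem 4.1 gives a third criterion for the relaxed method. It is necessary for all weights, and sufficient under a requirement on the weights that cannot be omitted.

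Section 2 contains the step-size conditions and a general convergence principle. Sections 3 and 4 state the two theorems and prove sufficiency. Section 5 proves necessity, and Section 6 concludes.

## 2 Notations and Preliminary Results

All Hilbert spaces are real, and $\rightharpoonup$ denotes weak convergence. For indices, $[m,n[$ means $\{m,\dots,n-1\}$. For a nonempty closed convex set $E$, we write $\mathbb P_E$ for the projection and $d_E$ for the distance. For $z\in E$,
$$\langle x-\mathbb P_Ex,z-\mathbb P_Ex\rangle\le0,\qquad \|\mathbb P_Ex-z\|^2\le\|x-z\|^2-d_E^2(x).\tag{1}$$

Let $A:\mathbb H_1\to\mathbb H_2$ be bounded and linear, and let $C_1,\dots,C_t\subseteq\mathbb H_1$ and $Q_1,\dots,Q_r\subseteq\mathbb H_2$ be closed and convex. Put $C:=\bigcap_iC_i$ and $\Omega:=A^{-1}(\bigcap_jQ_j)$. The MSSFP is to find a point of $S:=C\cap\Omega$. We always assume consistency, that is, $S\ne\emptyset$. Given $\beta_j>0$, set $L:=\|A\|^2\sum_j\beta_j$ and, with $0/0:=0$,
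$$p(x):=\frac12\sum_{j=1}^r\beta_jd_{Q_j}^2(Ax),\qquad D_p(x):=\frac{2p(x)}{\|\nabla p(x)\|^2}\nabla p(x).\tag{2}$$

**Lemma 2.1** *For $x\in\mathbb H_1$ and $v\in\Omega$, we have $\langle D_p(x),x-v\rangle\ge\|D_p(x)\|^2$ and $2p(x)\le L\|D_p(x)\|^2$.*

**Proof** We have $\nabla p(x)=\sum_j\beta_jA^*(Ax-\mathbb P_{Q_j}Ax)$. Hence (1) gives $\langle\nabla p(x),x-v\rangle\ge2p(x)$, as in [8, Lemma 2.5]. In particular, $\nabla p(x)\neq0$ when $p(x)>0$. The Cauchy–Schwarz inequality gives $\|\nabla p(x)\|^2\le2Lp(x)$. Both claims follow. $\square$

Let $\rho_n\ge0$ and $\alpha_n:=\rho_n/2$. We use the series conditions
$$\text{(S1)}\quad\sum_n\rho_n=\infty,\qquad\qquad\text{(S2)}\quad\sum_n(\rho_n-4)^+<\infty.$$

**Definition 2.1** Let $0<\eta<1$. An index $n$ is *$\eta$-critical* if $\rho_n>4-\eta$. An *$\eta$-window* for $n$ is a nonempty interval $[m,n[$ that contains no $\eta$-critical index and satisfies $\sum_{k=m}^{n-1}\rho_k\le1/\eta$. Condition (W1), (W2) or (W3) holds if, for some $\eta$, every sufficiently large $\eta$-critical $n$ has an $\eta$-window satisfying, respectively,
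$$\sum_{k=m}^{n-1}\rho_k\ge\eta,\qquad\sum_{k=m}^{n-1}\frac{k-m+1}{n-m}\,\rho_k\ge\eta,\qquad\frac1{n-m}\sum_{k=m}^{n-1}\rho_k\ge\eta.$$

Clearly (W3) $\Rightarrow$ (W2) $\Rightarrow$ (W1). All three hold when $\limsup\rho_n<4$.

*Weights* are numbers $\omega_i^n\ge0$ with $\sum_{i=1}^t\omega_i^n=1$. Both methods below have the form
$$u_n=x_n-\alpha_nd_n,\qquad x_{n+1}=\sum_{i=1}^t\omega_i^n\mathbb P_{C_i^n}(u_n),\tag{3}$$
where $C_i^n\supseteq C_i$ is closed and convex, and $\langle d_n,x_n-v\rangle\ge\|d_n\|^2$ for all $v\in\Omega$. Put $\sigma_n^2:=\sum_i\omega_i^nd^2_{C_i^n}(u_n)$. Then $\|x_{n+1}-u_n\|\le\sigma_n$. Moreover, $\|d_n\|\le\|x_n-v\|$ for $v\in\Omega$, and
$$\|u_n-v\|^2\le\|x_n-v\|^2-\alpha_n(2-\alpha_n)\|d_n\|^2\qquad(v\in\Omega),\tag{4}$$
$$\|x_{n+1}-v\|^2\le\|u_n-v\|^2-\sigma_n^2\qquad(v\in C).\tag{5}$$

**Lemma 2.2** *Assume (S2). For each $z\in S$, the sequences $\|x_n-z\|$ and $\|u_n-z\|$ converge to a common limit. At most one weak cluster point of $\{x_n\}$ lies in $S$. Furthermore, $\sum\sigma_n^2<\infty$ and, for each $\eta\in\,]0,1[$,*
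$$\sum_{n\text{ not }\eta\text{-critical}}\rho_n\|d_n\|^2<\infty.\tag{6}$$
*In particular, $x_{n+1}-u_n\to0$, and $u_n-x_n\to0$ along the indices that are not $\eta$-critical.*

**Proof** The numbers $\kappa_n:=\alpha_n(\alpha_n-2)^+$ are summable. By (4) and (5),
$$\|x_{n+1}-z\|^2+\sigma_n^2\le\|u_n-z\|^2\le(1+\kappa_n)\|x_n-z\|^2-\alpha_n(2-\alpha_n)^+\|d_n\|^2.$$
This gives the limits and the two convergent series. If $z,z'\in S$ are weak cluster points, then $\langle x_n,z-z'\rangle$ converges, so $z=z'$. $\square$

The following principle requires neither $d_n\to0$ nor $x_{n+1}-x_n\to0$. Inequalities between weak cluster points, like those in its second step, were used for products of projections by Borodin and Kopecká [16].

**Proposition 2.1** *Let $\{x_n\}$ satisfy (3). Assume (S1), (S2) and the following, for some integer $q\ge1$ and some $\eta\in\,]0,1[$, where $n_k\to\infty$ is arbitrary.*

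- *(H1) If $x_{n_k}\rightharpoonup y$ and $d_{n_k}\to0$, then $y\in\Omega$.*
- *(H2) If $x_{n_k+j}\rightharpoonup y_j$ for $0\le j\le q$, then each $C_i$ contains one of $y_0,\dots,y_q$.*
- *(H3) Every weak cluster point of $\{x_n\}$ along the $\eta$-critical indices lies in $\Omega$.*

*Then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof** We write "critical" for "$\eta$-critical". Call $n$ *calm* if $a\le n\le a+q$ for some interval $[a,a+q[$ without critical indices. If $n$ is calm and not critical, then $n+1$ is calm. By Lemma 2.2 and (H2), weak cluster points along calm indices lie in $C$.

*Step 1. If there are infinitely many calm indices, then $x_n$ converges weakly along them to a point of $S$.*

If there are infinitely many critical indices, then infinitely many of them are calm, and (H3) yields a weak cluster point $z\in S$. Otherwise all large indices are calm, and $\liminf\|d_n\|=0$ by (S1) and (6). Then (H1) yields such a $z$.

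Suppose that $x_{n_k}\rightharpoonup y\ne z$ with $n_k$ calm, so that $y\in C$. Put $\phi(x):=\langle x-z,y-z\rangle/\|y-z\|^2$, and let $J$ be the set of calm indices with $\phi(x_n)>1/2$. Since $\phi(z)=0$, no weak cluster point along $J$ lies in $S$. By (H1) and (H3), there is therefore $\varepsilon>0$ such that every large $n\in J$ is noncritical and satisfies $\|d_n\|\ge\varepsilon$.

Let $m_k$ be the first index after $n_k$ with $\phi(x_{m_k})\le1/2$. It exists because $z$ is a weak cluster point. For large $k$, induction gives $[n_k,m_k[\,\subseteq J$. By (6),
$$\sum_{n\in[n_k,m_k[}\|u_n-x_n\|\le\frac1\varepsilon\sum_{n\in[n_k,m_k[}\alpha_n\|d_n\|^2\to0.$$
Thus (5) gives $\|x_{m_k}-y\|\le\|x_{n_k}-y\|+o(1)$. On the other hand,
$$\|x_n-y\|^2=\|x_n-z\|^2+\|y-z\|^2\big(1-2\phi(x_n)\big),$$
and $\|x_n-z\|$ converges. Hence $\phi(x_{m_k})\ge\phi(x_{n_k})-o(1)\to1$, a contradiction.

*Step 2. Every weak cluster point $y_0$ lies in $S$.*

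By a diagonal argument, choose $n_k\to\infty$ such that, for every $j\ge0$, we have $x_{n_k+j}\rightharpoonup y_j$ and $n_k+j$ is either critical for all large $k$ or noncritical for all large $k$. Let $J$ now be the set of $j$ of the first kind. Then $y_{j+1}=y_j$ for $j\notin J$, and $y_j\in\Omega$ for $j\in J$.

For $v\in\Omega$ and $z\in S$, (4), (S2) and Lemma 2.2 give
$$2\langle u_n-x_n,v-z\rangle=\big(\|u_n-z\|^2-\|x_n-z\|^2\big)-\big(\|u_n-v\|^2-\|x_n-v\|^2\big)\ge-o(1).$$
Hence $\langle y_{j+1}-y_j,v-z\rangle\ge0$ for all $j$. Taking $v=y_l$ and summing, we obtain
$$\langle y_j-y_l,y_l-z\rangle\ge0\qquad(l\in J,\ j\ge l,\ z\in S).\tag{7}$$

We claim that $\{y_j\}$ has a weak cluster point in $S$. If $J$ is finite, this follows from Step 1. Suppose that $J$ is infinite. By (7),
$$\|y_{j+1}-z\|^2\ge\|y_j-z\|^2+\|y_{j+1}-y_j\|^2\quad\text{for all }j,$$
so $y_{j+1}-y_j\to0$. By (H2), applied to the shifted sequences $n_k+j$, every weak cluster point of $\{y_j\}_{j\in J}$ lies in $C$. It also lies in $\Omega$, which proves the claim.

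Let $z$ be such a cluster point. If $J=\emptyset$, then $y_0=z$. Otherwise $y_0=y_l$ for $l=\min J$, and letting $y_j\rightharpoonup z$ in (7) gives $y_l=z$. Lemma 2.2 now completes the proof. $\square$

## 3 Projection Gradient Methods for MSSFP

The following is the method of [8, Algorithm 3.1], without its restriction on $\rho_n$.

**Algorithm 3.1** Choose $x_0\in\mathbb H_1$. For $n\ge0$, set
$$\lambda_n:=\frac{\rho_np(x_n)}{\|\nabla p(x_n)\|^2},\qquad x_{n+1}:=\sum_{i=1}^t\omega_i^n\mathbb P_{C_i}\big(x_n-\lambda_n\nabla p(x_n)\big).$$

By Lemma 2.1, this is (3) with $d_n=D_p(x_n)$ and $C_i^n=C_i$.

**Definition 3.1** The weights are *intermittent* if there are $q\ge1$ and $\delta>0$ such that, for all $i$ and $n$, some $k\in[n,n+q[$ satisfies $\omega_i^k\ge\delta$. They are *simultaneous* if this holds with $q=1$.

The weights allowed in [8, Theorem 3.1] are intermittent in this sense.

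**Theorem 3.1** *Fix $t\ge2$, intermittent weights and a sequence $\{\rho_n\}\subset[0,\infty[$. The following are equivalent.*

1. *For every consistent MSSFP with $t$ sets $C_i$ in Hilbert spaces, and every $x_0$, the sequence generated by Algorithm 3.1 converges weakly to a solution.*
2. *Conditions (S1), (S2) and (W2) hold.*

*For $t=1$, the same equivalence holds with (W1) in place of (W2).*

**Proof** Necessity is proved in Section 5. For sufficiency, we verify the hypotheses of Proposition 2.1.

Condition (H1) follows from Lemma 2.1 and the weak lower semicontinuity of $p$. For (H2), fix $i$. Some $j<q$ satisfies $\omega_i^{n_k+j}\ge\delta$ for infinitely many $k$. Along these, $d_{C_i}(u_{n_k+j})\to0$ and $u_{n_k+j}\rightharpoonup y_{j+1}$ by Lemma 2.2. Thus $y_{j+1}\in C_i$.

For (H3), let $n\to\infty$ along critical indices, with windows $[m,n[$ provided by the window condition. By (S1), $m\to\infty$. Lemma 2.2 and the Cauchy–Schwarz inequality give
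$$\sum_{k=m}^{n-1}\big(\rho_k\|d_k\|^2+\sigma_k^2\big)\to0,\qquad\sum_{k=m}^{n-1}\|u_k-x_k\|\to0.\tag{8}$$
It suffices to find, along a subsequence, sets $J_n\subseteq[m,n[$ with
$$\sum_{k\in J_n}\rho_k\ge\eta/2,\qquad\max_{k\in J_n}\|x_k-x_n\|\to0.\tag{9}$$
Indeed, (8) then gives $\min_{k\in J_n}\|d_k\|\to0$, and (H1) applies.

If $t=1$, then $x_k\in C_1$ for $k\ge1$, so $\|x_{k+1}-x_k\|\le\|u_k-x_k\|$. We may then take $J_n=[m,n[$. By (8), the same choice works for any $t$ if $M:=n-m$ stays bounded.

It remains to treat (W2) with $M\to\infty$. Let
$$J_n:=\{k\in[m,n[\ :\ k-m+1>\eta^2M/2\}.$$
The other indices contribute at most $\eta/2$ to the sum in (W2), so the first part of (9) holds. These other indices contain at least $cM$ disjoint blocks of length $q$, with $c>0$ fixed. By (8), one such block $[l,l+q[$ satisfies
$$\sum_{k=l}^{l+q-1}\big(\|u_k-x_k\|^2+\sigma_k^2\big)=o(1/M).$$
Every $C_i$ receives weight at least $\delta$ in this block. Hence $\Delta:=\max_id_{C_i}(x_l)=o(M^{-1/2})$.

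We now use $x_l$ as a reference point, a device familiar from last-iterate analysis [17]. For any $u$, (1) with $z=\mathbb P_{C_i}x_l$ gives
$$\|\mathbb P_{C_i}u-x_l\|^2\le\|u-x_l\|^2-d_{C_i}^2(u)+2\Delta\, d_{C_i}(u)\le\|u-x_l\|^2+\Delta^2.$$
Therefore $\|x_{k+1}-x_l\|^2\le\|u_k-x_l\|^2+\Delta^2$. By induction,
$$\|x_k-x_l\|\le\Delta\sqrt{k-l}+\sum_{j=l}^{k-1}\|u_j-x_j\|\qquad(l\le k\le n).$$
The right-hand side tends to zero uniformly in $k$, which proves (9). $\square$

**Corollary 3.1** *Let $t\ge1$ and let the weights be intermittent.*

1. *If $\limsup\rho_n<4$, then Algorithm 3.1 converges weakly to a solution for all consistent problems and starting points if and only if $\sum\rho_n=\infty$.*
2. *If $\liminf\rho_n>0$, it does so if and only if (S2) holds and $\limsup\min\{\rho_n,\rho_{n+1}\}<4$.*

**Proof** In the first case, (S2) and the window conditions hold automatically. In the second, the last inequality allows the windows $[n-1,n[$ for small $\eta$. If that inequality fails, then for every $\eta$ there are infinitely many $\eta$-critical indices with no window. $\square$

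**Remark 3.1** The first assertion contains [8, Theorem 3.1]. It also admits vanishing parameters such as $\rho_n=1/(n+1)$. The second admits $4,2,4,2,\dots$, where every other gradient step is a reflection. In contrast, $\rho_n=4-1/(n+1)$ is not admissible, although $\sum\rho_n(4-\rho_n)=\infty$.

**Example 3.1** The three window conditions are different. Concatenating the blocks $(2,0,\dots,0,4)$, with $M$ zeros and $M=1,2,\dots$, gives a sequence that satisfies (W1) but not (W2). It is admissible for one set, but for no intermittent weights on two or more sets. Concatenating the blocks $(1/M,\dots,1/M,4)$, with $M$ entries equal to $1/M$, gives (W2) but not (W3).

## 4 Relaxed Projection Gradient Methods for MSSFP

Now let $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$. As in [8], the functions $c_i$ and $q_j$ are continuous and convex, with subdifferentials bounded on bounded sets. For chosen subgradients $c_i'(x_n)$ and $q_j'(Ax_n)$, put
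$$C_i^n:=\{x:c_i(x_n)+\langle c_i'(x_n),x-x_n\rangle\le0\},$$
$$Q_j^n:=\{y:q_j(Ax_n)+\langle q_j'(Ax_n),y-Ax_n\rangle\le0\}.$$
Define $p_n$ by (2) with $Q_j^n$ in place of $Q_j$.

**Algorithm 4.1** Choose $x_0\in\mathbb H_1$. For $n\ge0$, set
$$\lambda_n:=\frac{\rho_np_n(x_n)}{\|\nabla p_n(x_n)\|^2},\qquad x_{n+1}:=\sum_{i=1}^t\omega_i^n\mathbb P_{C_i^n}\big(x_n-\lambda_n\nabla p_n(x_n)\big).$$

This is (3) with $d_n=D_{p_n}(x_n)$. The set $C_i^n$ is built at $x_n$ but applied at $u_n$, and these points can be far apart at a critical step. We therefore call the weights *intermittent along damped steps* if there are $q,\delta,\eta_0>0$ such that, for all $i$ and all large $n$, some $k\in[n,n+q[$ satisfies both $\omega_i^k\ge\delta$ and $\rho_k\le4-\eta_0$.

**Theorem 4.1** *Let $t\ge1$ and $\{\rho_n\}\subset[0,\infty[$.*

1. *If (S1), (S2) and (W3) hold and the weights are intermittent along damped steps, then every sequence generated by Algorithm 4.1 for a consistent problem converges weakly to a solution.*
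2. *If one of (S1), (S2), (W3) fails, then for any weights there are a consistent problem with Lipschitz convex $c_i,q_j$ and a starting point for which the sequence does not converge weakly to a solution.*

**Proof** Part 2 is proved in Section 5. For part 1, the iterates are bounded, so there is a constant $B$ with
$$c_i(x_n)\le B\,d_{C_i^n}(x_n),\qquad q_j(Ax_n)\le B\,d_{Q_j^n}(Ax_n).$$
The second inequality, Lemma 2.1 and weak lower semicontinuity give (H1).

For (H2), choose $j<q$ such that $\omega_i^{n_k+j}\ge\delta$ and $\rho_{n_k+j}\le4-\eta_0$ for infinitely many $k$. Along these, Lemma 2.2 gives $d_{C_i^{n_k+j}}(x_{n_k+j})\to0$. The first inequality then yields $y_j\in C_i$.

The windows in (W3) have length at most $\eta^{-2}$. Hence (8) and (9) hold with $J_n=[m,n[$, and (H3) follows. Proposition 2.1 applies. $\square$

**Corollary 4.1** *For simultaneous weights, Algorithm 4.1 converges weakly to a solution for all consistent problems and starting points if and only if (S1), (S2) and (W3) hold. For intermittent weights and $\limsup\rho_n<4$, it does so if and only if $\sum\rho_n=\infty$.*

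**Proof** Under (W3), two consecutive large indices cannot both be critical. So in both cases the weights are intermittent along damped steps. $\square$

The next lemma allows us to prescribe the halfspaces that the algorithm uses.

**Lemma 4.1** *Let $a_n$ be $1$-Lipschitz affine functions with $a_n(z)\le0$ for a common point $z$. Let $\{x_n\}$ satisfy $a_n(x_n)>0\ge a_m(x_n)$ for all $m<n$. Then some Lipschitz convex function $c$ satisfies $c(z)\le0$ and equals a positive multiple of $a_n$ near $x_n$, for each $n$.*

**Proof** Choose $\varepsilon_n\in\,]0,1]$ recursively so that $\varepsilon_na_n(x_m)\le\frac12\varepsilon_ma_m(x_m)$ for all $m<n$. Put $c:=\sup_n\varepsilon_na_n$. At $x_n$, the supremum of the other terms is at most half of the $n$th term, and this supremum is $1$-Lipschitz. $\square$

**Example 4.1** Intermittent weights alone do not suffice in Theorem 4.1. Let $t=2$, $r=1$ and $A=\mathbb I$. At even steps use $\rho_n=4$ and $C_1$; at odd steps use $\rho_n=2$ and $C_2$. Then (S1), (S2) and (W3) hold. Take an orthonormal basis $y,e_0,f_0,e_1,f_1,\dots$, and put
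$$x_{2k}:=e_k+\sum_{j\ge k}2^{-j}f_j,\qquad x_{2k+1}:=e_{k+1}+\sum_{j\ge k}2^{-j}f_j.$$
Obtain $q_1$ from Lemma 4.1 with $z=-y$, $a_{2k}=\langle\cdot,e_k-e_{k+1}\rangle/\sqrt2$ and $a_{2k+1}=\langle\cdot,f_k\rangle$. Let $c_2\equiv-1$ and $c_1:=1+\sup_k\langle\cdot,y+e_k-2e_{k+1}\rangle$. Then $-y$ is a solution. Each gradient step sends $x_n$ to $x_{n+1}$, and $x_{2k+1}\in C_1^{2k}$. So the algorithm generates $\{x_n\}$. Its weak limit is $0$, but $c_1(0)=1$.

## 5 Necessity of the Step-Size Conditions

In all our counterexamples, $r=1$, $\beta_1=1$, and the origin is a solution. With $q_1:=d_{Q_1}$, the two algorithms take the same gradient step. Hence an example with all $C_i=\mathbb H_1$, represented by $c_i\equiv-1$, applies to both algorithms and to any weights.

The constructions turn a vector through many small angles with little loss of norm. This mechanism comes from Hundal's example [18]; see also [19]. Here the turns must take place at times dictated by $\{\rho_n\}$, and they must repeatedly reach the same direction.

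### 5.1 Two Tools

A function $p$ on a Hilbert space $X$ is *admissible of size at most $\kappa$* if $p=\frac12d_Q^2(A\,\cdot)$, where $Q\ni0$ is closed and convex and $\|A\|^2\le\kappa$. Then $\nabla p$ is $\kappa$-Lipschitz and $\|D_p(x)\|\le\|x\|$. Also, $D_p$ is continuous where $p>0$, and $D_{\varepsilon p}=D_p$ for $\varepsilon>0$. Positive multiples of admissible functions are admissible. So are sums with summable sizes, as one sees by taking Hilbert direct sums.

Identify $\mathbb R^2$ with $\mathbb C$, and define the linear forms $\ell_\psi$ and the multipliers $\mu$ by
$$\ell_\psi(\xi):=|\xi|\sin(\psi-\arg\xi),\qquad\mu(\alpha,\gamma):=1+\mathrm i\alpha\mathrm e^{\mathrm i\gamma}\sin\gamma.$$
We have $\mu(2,\pi/4)=\mathrm i$. For bounded $\alpha$ and $\gamma\to0$, we have $\log\mu(\alpha,\gamma)=\mathrm i\alpha\gamma+O(\alpha\gamma^2)$. If $\alpha>0$ and $0<\gamma<\pi/2$, then $\arg\mu(\alpha,\gamma)>0$.

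**Lemma 5.1** *Let $0\le\theta_1<\dots<\theta_J$ and $\psi_1<\dots<\psi_J<\pi$, with $\theta_j<\psi_j$. There is an admissible function $p_*$ on $\mathbb C$ with the following properties.*

1. *$p_*(\xi)=0$ if and only if $\ell_{\psi_j}(\xi)\le0$ for all $j$.*
2. *If $\xi\neq0$ and $\arg\xi=\theta_j$, then $\xi-\alpha D_{p_*}(\xi)=\mu(\alpha,\psi_j-\theta_j)\xi$.*

We call the pairs $(\theta_j,\psi_j)$ the *nodes* of $p_*$.

**Proof** For $j<J$, choose $\varphi_j$ with $\theta_j<\varphi_j<\min\{\theta_{j+1},\psi_j\}$. Recursively choose positive multiples $L_j$ of $\ell_{\psi_j}$ such that $L_{j+1}=L_j$ at $\mathrm e^{\mathrm i\varphi_j}$. The difference $L_{j+1}-L_j$ is positive at $\mathrm e^{\mathrm i\psi_j}$, so it is a positive multiple of $|\xi|\sin(\arg\xi-\varphi_j)$. Hence, on the ray $\arg\xi=\theta_j$, the form $L_j$ is positive and strictly exceeds all the others. Choose $c\in\,]0,1[$ such that $L_k\le cL_j$ on that ray, for all $j$ and all $k\ne j$.

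Take a basis $r_1,\dots,r_J$ of $\mathbb R^J$ consisting of unit vectors with pairwise inner products $c$. Define $A$ by $\langle A\xi,r_j\rangle=L_j(\xi)$, and let $Q:=\{v:\langle v,r_j\rangle\le0\text{ for all }j\}$. Property 1 is immediate.

On the $j$th ray, the projection $A\xi-L_j(\xi)r_j$ of $A\xi$ onto the $j$th halfspace lies in $Q$. It is therefore $\mathbb P_QA\xi$. Thus $D_{p_*}(\xi)=\ell_{\psi_j}(\xi)\nabla\ell_{\psi_j}$. Since $\nabla\ell_\psi=-\mathrm i\mathrm e^{\mathrm i\psi}$, property 2 follows. $\square$

Given an admissible $p$ on $X$ and nonexpansive maps $T_m$ of $X\oplus\mathbb R$ that fix the origin, the *orbit* of $x_0$ is defined by $s_0=0$ and
$$u_m=x_m-\alpha_mD_p(x_m),\qquad(x_{m+1},s_{m+1})=T_m(u_m,s_m).$$
Under (S2), inequality (4) bounds the orbit independently of $p$ and the $T_m$.

**Lemma 5.2** *Suppose that $p(x_m)>0$ for $m<N$, and fix $\kappa>0$. The orbit up to time $N$ changes arbitrarily little if*

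- *$p$ is replaced by an admissible function of size at most $\kappa$ whose values and gradients at $x_0,\dots,x_{N-1}$ are close enough to those of $p$; and*
- *each $T_m$, $m<N$, is replaced by a nonexpansive map whose value at $(u_m,s_m)$ is close enough to that of $T_m$.*

**Proof** The new function and its gradient are Lipschitz on bounded sets, with constants controlled by $\kappa$. Since $\nabla p(x_m)\ne0$ for $m<N$, the claim follows by induction on $m$. $\square$

### 5.2 The Series Conditions

In this subsection all $C_i$ equal $\mathbb H_1$, so each $T_m$ is the identity.

*Suppose that (S1) fails.* Choose $N$ with $\sum_{m\ge N}\alpha_m<1/4$. In $\mathbb C$, put $x_0=1$ and $x_{m+1}=\mu(\alpha_m,\zeta)x_m$ for $m<N$. Take $\zeta>0$ so small that $|x_N-1|<1/4$ and all $\arg x_m+\zeta$ are below $\pi/3$. Apply Lemma 5.1 to the nodes $(\arg x_m,\arg x_m+\zeta)$ with $m<N$ and $\alpha_m>0$, together with $(\pi/3,\pi/2)$.

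The algorithm then generates $x_0,\dots,x_N$. Its remaining steps have total length at most $|x_N|/4<1/3$. So it converges to a point with positive real part, and $p_*>0$ there.

*Suppose that (S2) fails.* Let $X=\ell^2$ with basis $e_0,e_1,\dots$, and let $x_0=e_0$. For each $k$ we construct a time $N$ and an admissible $p$, depending only on the coordinates $0,\dots,k$, such that:

- $p(x_m)>0$ for $m<N$;
- $x_N=o+Re_k$, where $o\perp e_k$, $R>0$ and $R^2>\frac12\prod_{m<N}\max\{\alpha_m-1,1\}$;
- $p$ vanishes within a positive distance of $o+\mathbb R_+e_k$.

For $k=0$, take $N=0$ and $p=0$. Given these data, let $n\ge N$ be the first index with $\alpha_n>2$. Put $\xi(x):=\langle x,e_k\rangle+\mathrm i\langle x,e_{k+1}\rangle$. Starting from $x_N$, form an auxiliary orbit by multiplying $\xi$ by $\mu(\alpha_m,\zeta)$ for $N\le m<n$, and then by $\mu(\alpha_n,\gamma)$.

For $\gamma_0:=\arcsin\alpha_n^{-1/2}$, we have $\mu(\alpha_n,\gamma_0)=\mathrm i\sqrt{\alpha_n-1}$. Take $\gamma$ slightly larger than $\gamma_0$, and $\zeta$ small. The auxiliary orbit then ends at $\xi=-\nu+\mathrm iR'$, with $\nu>0$ arbitrarily small and $R'$ arbitrarily close to $R\sqrt{\alpha_n-1}$.

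The steps with $\alpha_m>0$ give increasing nodes, all with $\psi<\pi/2$. Lemma 5.1 provides $p_*$, which is positive at the auxiliary points up to time $n$. It vanishes within a positive distance of $-\nu+\mathrm i\mathbb R_+$. The old $p$ vanishes near all the auxiliary points.

By Lemma 5.2 and scale invariance, as $\varepsilon\to0$ the orbit for $p+\varepsilon p_*\circ\xi$ tends to the old orbit up to time $N$, and to the auxiliary orbit from $N$ to $n+1$. For small $\varepsilon$, the three properties therefore hold for $k+1$ at time $n+1$.

Choose the successive $\varepsilon$ so small that the sizes are summable and, by Lemma 5.2, all later terms together move each $x_N$ by less than $1$. The product diverges because (S2) fails. The orbit for the sum of all the terms is thus unbounded, and cannot converge weakly.

### 5.3 The Window Conditions

Assume (S1) and (S2). It remains to treat three cases.

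- **Case 1:** (W1) fails. We give an example with all $C_i=\mathbb H_1$.
- **Case 2:** (W1) holds, (W2) fails, $t\ge2$, and the weights are intermittent. We give an example for Algorithm 3.1.
- **Case 3:** (W1) holds and (W3) fails. We give an example for Algorithm 4.1.

**Lemma 5.3** *There is a sequence of triples $a<b\le n$ along which*
$$a\to\infty,\qquad\alpha_n\to2,\qquad\sum_{m\in[b,n[}\alpha_m\to0,$$
*and either (I) $\alpha_a\to2$, or (II) $\sum_{m\in[a,b[}\alpha_m\to\infty$. In Case 1, $b=a+1$ and (I) holds. In Case 2, $(b-a)/(n-b)\to0$. In Case 3, $n-b$ equals any prescribed positive integer $J$.*

**Proof** Let $\eta\to0$. For each $\eta$, take a very large $\eta$-critical $n$ for which no window satisfies the relevant inequality. Let $m\le n$ be least such that $[m,n[$ is empty or an $\eta$-window, and put $a:=m-1$. By (S1), we can arrange $a\to\infty$. By minimality, either $a$ is $\eta$-critical or $\sum_{k\in[a,n[}\rho_k>1/\eta$. By (S2), $\{\rho_k\}$ is bounded, and $\rho_k\to4$ along the critical indices under consideration.

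In Case 1, put $b:=m$. Then $\sum_{k\in[b,n[}\rho_k<\eta$, which excludes the second alternative for small $\eta$.

In the other cases, (W1) holds with some $\eta_1$. An $\eta_1$-window is also an $\eta$-window when $\eta\le\eta_1$. Hence $\eta_1\le\sum_{k\in[m,n[}\rho_k<\eta(n-m)$, so $n-m\to\infty$. In Case 2, put $b:=m+\lfloor\sqrt\eta\,(n-m)\rfloor$, which gives $\sum_{k\in[b,n[}\rho_k<\sqrt\eta$. In Case 3, put $b:=n-J$, which gives $\sum_{k\in[b,n[}\rho_k<J\eta$. Finally, pass to a subsequence. $\square$

We build an orbit in $X=\ell^2$ whose component along a fixed basis vector $y$ oscillates. Each oscillation consists of a turn by gradient steps during $[a,b[$, a turn by projections during $[b,n[$, and a reflection at time $n$. In Case 1, the first turn goes directly toward $y$ and the second is absent.

The reflections come from the following function. Let $Z$ be a countable set of mutually orthogonal vectors in $y^\perp$, each of norm at most $2$. Put
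$$h_Z(x):=\frac12\min_{\nu\ge0}\Big[(\langle y,x\rangle+\nu)^2+\sum_{z\in Z}\big((\langle z,x\rangle-\nu)^+\big)^2\Big].$$
It is admissible of size at most $4$: take $Ax=(\langle y,x\rangle,(\langle z,x\rangle)_{z})$ and $Q=\{(v_0,(v_z)):v_0\le0,\ v_0+v_z\le0\text{ for all }z\}$. It has three properties.

- (h1) $h_Z(x)=0$ if and only if $\langle y,x\rangle\le0$ and $\langle y+z,x\rangle\le0$ for all $z\in Z$.
- (h2) Adding vectors $z$ with $\langle z,x\rangle\le0$ changes neither the value nor the gradient at $x$. Indeed, the new function dominates the old one and agrees with it at $x$.
- (h3) If $\langle z,x\rangle>|\langle y,x\rangle|$ for one $z\in Z$, and $\langle z',x\rangle\le0$ for all the others, then $h_Z(x)=\langle y+z,x\rangle^2/4$.

A *stage* consists of a time $N$, a finite set of *used* basis vectors that includes $y$ and a distinguished vector $e\neq y$, and data that depend only on the used coordinates of $X$. The data are $p=h_Z+g$, with $Z$ finite and $g$ admissible, and maps $T_m$ of the following form.

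- In Case 1, $T_m$ is the identity.
- In Case 2, with $\omega_m:=\omega_1^m$,
$$T_m=\omega_m\mathbb P_{\operatorname{epi}\sqrt F}+(1-\omega_m)\mathbb P_{X\times\{0\}}.$$
Here $F$ is a finite sum of terms $\sigma f^2$, where $\sigma>0$ and $f\ge0$ is convex and $1$-Lipschitz with $f(0)=0$.
- In Case 3, for finitely many $m<N$, the map $T_m$ projects the $X$-component onto a halfspace $H_m\ni0$. For all other $m$, it is the identity.

In Case 2, $\sqrt F$ is convex and $s_m\ge0$ for all $m$. Adding terms to $F$ with a small total coefficient $\sigma$ is a perturbation allowed in Lemma 5.2. To see this, let $E'\subseteq E$ be the new and old epigraphs. For $\mathbf x\in X\oplus\mathbb R$ we have $d_{E'}(\mathbf x)\le d_E(\mathbf x)+\sqrt\sigma\|\mathbf x\|$, and (1) gives $\|\mathbb P_{E'}\mathbf x-\mathbb P_E\mathbf x\|^2\le d_{E'}^2(\mathbf x)-d_E^2(\mathbf x)$.

Call $x\in X$ *quiet* if $g(x)=0$ and $\langle z,x\rangle\le0$ for all $z\in Z$, and if, in addition, $F(x)=0$ in Case 2 or $x$ lies in every $H_m$ in Case 3. Let $K$ be the cone of vectors whose $y$- and $e$-coordinates are nonnegative and whose other used coordinates vanish. We require a stage to satisfy the following, for the orbit of a fixed $x_0$.

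- (P1) $p(x_m)>0$ for $m<N$. In Case 3, whenever $H_m$ is defined, $x_m\notin H_m$ and $x_l\in\operatorname{int}H_m$ for $m+1<l\le N$.
- (P2) $x_N=o+Re$, where $o\perp e$, $\tau:=-\langle o,y\rangle\in\,]0,1/10]$ and $R>1/2+2\tau$.
- (P3) All points within some positive distance of $o+K$ are quiet.

The initial stage has used vectors $y$ and $e$, with $x_0=e-y/10$, $N=0$, $Z=\emptyset$ and $g=F=0$.

**Proposition 5.1** *Every stage extends to a stage with time $N^+>N$ and $\langle x_{N^+-1},y\rangle>1/3$. The extension adds to $Z$ one vector orthogonal to all previously used vectors, and adds to $g$ a term of arbitrarily small size. In Case 2, it adds to $F$ a term with arbitrarily small coefficient. In Case 3, it adds halfspaces only at times at least $N$.*

**Proof** *Step 1: the intended path.* Take unused basis vectors $v'$ and $e'$, and put $w:=(y+v')/\sqrt2$. In Case 1, let $v:=w$. In the other cases, let $v$ be a third unused basis vector. These vectors will be used in the next stage, with $e'$ distinguished; denote the corresponding cone by $K'$.

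For small $\gamma>0$, put $R_1:=R-2\gamma$ and
$$\xi(x):=\big(\langle x-o,e\rangle-\gamma\big)+\mathrm i\big(\langle x-o,v\rangle+\gamma\big).$$
Then $\xi(o+R_1v)=\mathrm i\,\xi(o+Re)$. Let $\Lambda$ be the arc in $o+\operatorname{span}\{e,v\}$ on which $\xi=\mathrm e^{\mathrm i\theta}\xi(o+Re)$, $0\le\theta\le\pi/2$. It lies in $o+K$.

Next we define a set $\Gamma$ with first point $o+R_1v$ and last point $P$. In Case 1, put $P:=o+R_1w$ and $\Gamma:=\{P\}$. In the other cases, put
$$\chi(x):=\langle x-o,v\rangle+\mathrm i\big(\langle x-o,w\rangle+\gamma\big),\qquad\theta_0:=\arg\chi(o+R_1v).$$

In Case 2, let
$$f(x):=\max_{0\le\psi\le\pi/2-\gamma}\mathrm e^{-\psi\cot\gamma}\,\ell_\psi(\chi(x))^+.$$
On the sector $-\gamma<\arg\chi<\pi/2-2\gamma$, the maximum is attained at $\psi=\arg\chi+\gamma$. There $f$ is smooth and positive, and $-\nabla f$ is a positive multiple of $\mathrm i\mathrm e^{\mathrm i\gamma}\chi$ in the coordinate $\chi$. Hence the solution of $\dot x=-f(x)\nabla f(x)$ starting at $o+R_1v$ follows a spiral on which $|\chi|$ is proportional to $\mathrm e^{-(\tan\gamma)\arg\chi}$. It reaches $\arg\chi=\pi/2-3\gamma$ at a finite time $\Theta$. Let $\Gamma$ be this trajectory.

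In Case 3, let $J:=\lceil1/\gamma\rceil$ and
$$H^j:=\{\ell_{\psi_j}\circ\chi\le0\},\qquad\psi_j:=\theta_0+\frac jJ\Big(\frac\pi2-\gamma-\theta_0\Big),\qquad1\le j\le J.$$
Let $\Gamma$ consist of $o+R_1v$ and its successive projections onto $H^1,\dots,H^J$.

In Cases 2 and 3, as $\gamma\to0$, the set $\Gamma$ approaches the quarter circle $\{o+R(v\cos\theta+w\sin\theta):0\le\theta\le\pi/2\}$, which lies in $o+K$. In all three cases, $P\to o+Rw$.

Define $o'$, $P'$ and $z$ by
$$o':=o+\frac\tau2(y-v'),\qquad P':=o'+R'e',\qquad y+z:=\frac{P-P'}{\langle P-P',y\rangle},$$
where $R'>0$ is chosen so that $\|P'\|=\|P\|$. The reflection in $(y+z)^\perp$ maps $P$ to $P'$. The vector $z$ is orthogonal to all previously used vectors. As $\gamma\to0$, a direct computation gives
$$R'\to R-\frac\tau{\sqrt2},\qquad z\to\frac{R+\tau/\sqrt2}{R-\tau/\sqrt2}\,v'-\sqrt2\,e',\qquad\langle y,P\rangle\to\frac R{\sqrt2}-\tau.$$
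By (P2) and (P3), we can therefore fix $\gamma$ so small that the following hold.

- (a) A neighbourhood of $\Gamma$ is quiet. Also, $\|z\|<2$, $R'>1/2+\tau$, $\langle z,v'\rangle>0>\langle z,e'\rangle$, and $\langle z,P\rangle>\langle y,P\rangle>1/3$.
- (b) Both $\langle y,x\rangle$ and $\langle y+z,x\rangle$ are negative at $o+Re$, and in Cases 2 and 3 on all of $\Lambda$.
- (c) In Cases 2 and 3, each $x\in\Gamma$ satisfies $\langle y,x\rangle>0$ or $0<\arg\xi(x)<2\pi/3$.
- (d) $0<\arg\xi(o+Re)<\pi/20$.

The function $f$ vanishes, and all the constraints $H^j$ hold, wherever $\pi/2-\gamma\le\arg\chi\le\pi$. Consequently:

- (e) In Cases 2 and 3, these new constraints hold within a positive distance of $0$, of $o+Re$, and of $o'+K'$.

*Step 2: the new maps.* Add $z$ to $Z$, and denote the resulting function by $h^+$. By (h2), the orbit up to time $N$ is unchanged. Take a triple from Lemma 5.3 with $a>N$. From now on, $o(1)$ refers to the limit along the triples, with $\gamma$ fixed.

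In Case 3, put $H_{b+j-1}:=H^j$ for $1\le j\le J$. In Case 2, add $\sigma f^2$ to $F$, where
$$\sigma:=\Theta/W,\qquad W:=\sum_{m=b}^{n-1}\omega_m(1-\omega_{m-1}).$$
In this sum and in Step 4, $\omega_{b-1}$ is read as $0$.

We may assume $\delta\le1/2$. Among any $2q$ consecutive indices, one of the first $q$ has $\omega_m\le1-\delta$, because $t\ge2$. The first later index with weight at least $\delta$ contributes at least $\delta^2$ to $W$. Thus $W\ge\delta^2\lfloor(n-b)/2q\rfloor$, and
$$\sigma=O\big(1/(n-b)\big),\qquad\sigma(b-a)\to0.\tag{10}$$
By Lemma 5.2, in every case the orbit now reaches a point $\hat x_N=o+Re+o(1)$ at time $N$.

We record how the new maps act in Case 2. Near $o+K$, the new function $F$ equals $\sigma f^2$. At bounded points there, the projection onto the epigraph fixes $(x,s)$ if $s\ge\sqrt\sigma f(x)$. If $0\le s\le\sqrt\sigma f(x)$, it is the point $(x',s')$ with
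$$s'=\sqrt\sigma f(x')\ge s,\qquad x-x'\in\sqrt\sigma\,(s'-s)\,\partial f(x').\tag{11}$$
In particular, $T_m$ moves the $X$-component by $O(\sigma)$, and the new scalar component is at most $\omega_m\max\{s,O(\sqrt\sigma)\}$.

*Step 3: the turn by gradient steps.* We define angles $\gamma_m$ for $N\le m<b$. In alternative (I), put $\gamma_a:=\pi/4$. In alternative (II), put $\gamma_m:=\pi/(2\sum_{k\in[a,b[}\alpha_k)$ for $m\in[a,b[$. Set all remaining angles equal to a number $\zeta>0$. Choose $\zeta$, for each triple, smaller than the other angles and such that $\zeta\sum_{m<b}\alpha_m\to0$.

Continue the orbit from time $N$ by an auxiliary rule: at time $m$, multiply the coordinate $\xi$ by $\mu(\alpha_m,\gamma_m)$, leave the orthogonal complement of $\operatorname{span}\{e,v\}$ unchanged, and apply $T_m$. Denote the $X$-components by $\hat x_m$.

Suppose first that the maps $T_m$ are omitted. By the properties of $\mu$, the points then stay within $o(1)$ of $\Lambda$ and have nondecreasing arguments. They equal $o+Re+o(1)$ up to time $a$, and they end at $o+R_1v+o(1)$.

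In Cases 1 and 3, these $T_m$ are identities. In Case 2, by (e), they do not affect the $X$-component until the orbit leaves a fixed neighbourhood of $o+Re$. Afterwards their total effect is $O(\sigma(b-a))=o(1)$, by (10), (11) and the boundedness of the partial products of the multipliers. So, in all cases, the $\hat x_m$ stay within $o(1)$ of $\Lambda$, and $\hat x_b=o+R_1v+o(1)$. In Case 2, the scalar component at time $b$ is also $o(1)$, since $\omega_m\le1-\delta$ at least once in every $q$ steps.

Put $\theta_m:=\arg\xi(\hat x_m)$. We claim that, over the indices $m\in[N,b[$ with $\alpha_m>0$, the angle $\theta_m+\gamma_m$ is a strictly increasing function of $\theta_m$. For $m<a$, we have $\theta_m<\theta_a$. In alternative (I), we have $\theta_m=\theta_a+\pi/2+o(1)$ for $m>a$, which proves the claim. In alternative (II), we have $\theta_m\ge\theta_a$ for $m\ge a$. This is clear while the $T_m$ have no effect, and afterwards the argument already exceeds $\theta_a$ by a fixed amount. Since $\zeta\le\gamma_a$, the claim again follows.

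By (d), all the angles $\theta_m+\gamma_m$ are below $3\pi/5$, and in Case 1 they are below $\pi/3$. Apply Lemma 5.1 to the distinct nodes $(\theta_m,\theta_m+\gamma_m)$, adding the node $(3\pi/5,2\pi/3)$ in Cases 2 and 3.

The resulting function $p_*\circ\xi$ is positive at $\hat x_m$ for $N\le m<b$. In Cases 2 and 3, it is positive whenever $0<\arg\xi<2\pi/3$. It vanishes for $\arg\xi\in[2\pi/3,\pi]$, and in Case 1 for $\arg\xi\in[\pi/3,\pi]$. At the origin and on $o'+K'$, we have $\xi=-\gamma+\mathrm i\gamma$ in Cases 2 and 3, and $\xi\in-\gamma+\mathrm i[\gamma,\infty[$ in Case 1. Hence:

- (f) The function $p_*\circ\xi$ vanishes at $0$, and within a positive distance of $o'+K'$ that does not depend on the triple.

Since it vanishes at $0$, translating its set $Q$ shows that $p_*\circ\xi$ is admissible.

Put $p^+:=h^++g+\varepsilon p_*\circ\xi$. By (b), (P3) and (h1), $h^++g$ vanishes near $\hat x_m$ for $N\le m<b$. Near these points, $D_{p^+}=D_{p_*\circ\xi}$ is continuous and independent of $\varepsilon$. By Lemmas 5.1 and 5.2, the true orbit up to time $b$ tends to the auxiliary one as $\varepsilon\to0$. For each triple, choose $\varepsilon$ so small that the difference between these orbits and the size of $\varepsilon p_*\circ\xi$ are both $o(1)$, and that $p^+(x_m)>0$ for $m<b$.

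*Step 4: the turn by projections.* The gradient steps in $[b,n[$ have total length $o(1)$. By nonexpansiveness, the true orbit on this interval stays within $o(1)$ of the orbit of $(o+R_1v,0)$ under $T_b,\dots,T_{n-1}$ alone. Denote the latter by $(\bar x_m,\bar s_m)$. In Cases 1 and 3, it runs through $\Gamma$ and ends at $P$.

In Case 2, (11) and convexity give $f\ge f(x')$ on the segment from $x$ to $x'$. So $T_m$ preserves the inequalities $0\le s\le\sqrt\sigma f(x)$. As long as $\bar x_m$ is near $\Gamma$, where $f$ is smooth, (11) yields
$$\bar s_m=\omega_{m-1}\sqrt\sigma\big(f(\bar x_m)+O(\sigma)\big),$$
$$\bar x_{m+1}=\bar x_m-\sigma\omega_m(1-\omega_{m-1})f(\bar x_m)\nabla f(\bar x_m)+O(\sigma^2).$$
This is an Euler scheme for $\dot x=-f\nabla f$ whose time steps sum to $\Theta$. By (10), its local errors sum to $O(\sigma)$. The discrete Gronwall inequality shows that it stays within $O(\sigma)$ of $\Gamma$ and ends at $P+O(\sigma)$.

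In every case, then, $x_m$ is within $o(1)$ of $\Gamma$ for $b\le m\le n$, and $x_n=P+o(1)$. By (a), (c), (h1) and the compactness of $\Gamma$, we have $p^+(x_m)>0$ at these times.

*Step 5: the reflection.* Near $P$, we have $g=0$ and $h^+=\langle y+z,\cdot\rangle^2/4>0$, by (a) and (h3). The remaining term of $p^+$ has size $o(1)$, and $\alpha_n\to2$. Therefore $u_n=P'+o(1)$. By (P3) and (e), the map $T_n$ does not move the $X$-component.

Put $N^+:=n+1$. Then $\langle x_n,y\rangle>1/3$, and $x_{N^+}=o^++R^+e'$ with $o^+\perp e'$, $o^+=o'+o(1)$ and $R^+=R'+o(1)$. Since $\langle o',y\rangle=-\tau/2$, (a) gives (P2).

For (P3), the old constraints hold near $o'+K'$ because $o'+K'\subseteq o+K$. The new constraints hold there by (e), (f) and the estimate
$$\langle z,x\rangle\le\langle z,o'\rangle=-\tfrac\tau2\langle z,v'\rangle<0\qquad(x\in o'+K').$$
The radii of these neighbourhoods do not depend on the triple, so (P3) holds at $o^+$.

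The positivity in (P1) has been checked. In Case 3, the relations for the old halfspaces follow from Lemma 5.2 up to time $N$, and from (P3) afterwards. For the new halfspaces, the $j$th projected point of $\Gamma$ has $\arg\chi=\psi_j$. It therefore lies outside the later halfspaces and in the interior of the earlier ones, while $o+R_1v\notin H^1$. These strict relations, and (e) at $P'$, survive errors of order $o(1)$.

Any triple far enough along the sequence now gives the required stage. $\square$

**Completion of the proofs of Theorems 3.1 and 4.1** Apply Proposition 5.1 repeatedly. Choose the additions so small that the sizes of the terms of $g$, and the coefficients of the terms of $F$, each sum to at most $1$.

The vectors added to $Z$ after a given stage are orthogonal to that stage's orbit. By (h2) and Lemma 5.2, we may also require that all later additions together preserve the finitely many strict relations of that stage. These are (P1) and
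$$\langle x_{N-1},y\rangle>1/3,\qquad\langle x_N,y\rangle<0.$$
At each stage this imposes only finitely many positive upper bounds on the new additions. The limiting function $p=h_Z+g$ is admissible. Its orbit satisfies the displayed inequalities for infinitely many $N$, so it does not converge weakly.

It remains to identify this orbit with a sequence generated by the algorithms. In Case 1, take $\mathbb H_1=X$ and all $C_i=X$. In Case 2, take $\mathbb H_1=X\oplus\mathbb R$, with $A$ ignoring the last coordinate. Let $C_1=\operatorname{epi}\sqrt F$ and $C_i=X\times\{0\}$ for $i\ge2$. Then the orbit is exactly the sequence generated by Algorithm 3.1 with the given weights.

In Case 3, take $\mathbb H_1=X\oplus\ell^2$, with $A$ ignoring the second component, and start that component at $(2^{-m})_{m\ge0}$. When $H_m$ is defined, let $a_m$ be an affine function of the first component, with unit gradient, that defines $H_m$. Otherwise, let $a_m$ be the $m$th coordinate of the second component, and let step $m$ set this coordinate to zero. Each step is then the gradient step followed by the projection onto $\{a_m\le0\}$.

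By (P1), and because $x_{m+1}\in H_m$, the resulting sequence satisfies the hypotheses of Lemma 4.1 with $z=0$. Let every $c_i$ be the function provided by that lemma. Then $C_i^m=\{a_m\le0\}$ for all $i$, so Algorithm 4.1 generates this sequence for any weights. $\square$

## 6 Conclusions

For projection gradient methods with exact projections and intermittent weights, we have characterized the step-size parameters that guarantee weak convergence on every consistent MSSFP. With two or more sets, the criterion depends neither on their number nor on the intermittent weights chosen. For the relaxed method we obtained a different criterion, which is necessary for all weights and sufficient for weights that are intermittent along damped steps. Example 4.1 shows that other intermittent weights can fail under this criterion; we have not characterized the admissible parameters for those weights.
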